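# Parameter estimation for Gibbs distributions outside the sampling interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

An integer-valued Gibbs distribution gives probability $c_ke^{\beta k}/Z(\beta)$ to each $k\in\{0,\dots,n\}$. Suppose an oracle supplies samples at any $\beta$ in an interval $I$. Known algorithms estimate the partition function $Z$ on $I$, and those coefficients $c_k$ that the oracle has a fair chance of returning. We ask how many samples are needed to do the same on a larger interval $J$, where sampling is not possible.

For log-concave coefficients the answer is exponential in $n$. For real-rooted partition functions, such as that of matchings, we show that relative error $\varepsilon\ge e^{-n^{1/4}}$ costs
$$\Theta\Big(\frac1n\Big(\frac{n}{\varepsilon\log(n/\varepsilon)}\Big)^{\kappa}\Big)$$
samples. The exponent $\kappa>2$ is an explicit ratio of elliptic integrals determined by $I$ and $J$. Under a mild variance condition, the same bound is tight for estimating the coefficients that are typical on $J$, although the oracle may return them with exponentially small probability. We also determine the optimal exponent for partition functions with a prescribed zero-free region. In each case it is $2/\omega$, where $\omega$ is a harmonic measure of $I$.

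## 1 Introduction

Let $H:\Omega\to\{0,\dots,n\}$ be a Hamiltonian on a finite set, and let $c_k\ge 0$ be the number, or total weight, of states with $H(x)=k$. The partition function and the Gibbs distribution of $H$ are
$$Z(\beta)=\sum_{k=0}^n c_ke^{\beta k},\qquad \mu_\beta(k)=\frac{c_ke^{\beta k}}{Z(\beta)}.$$
The coefficients are unknown. We have an oracle that returns an independent sample from $\mu_\beta$ for any $\beta$ in the *sampling interval* $I=[\beta_{\min},\beta_{\max}]$.

Harris and Kolmogorov [8] study two tasks in this model. The first is to estimate the ratios $Q_\beta=Z(\beta)/Z(\beta_{\min})$ for $\beta\in I$. The second is to estimate the normalized coefficients $\bar c_k=c_k/Z(\beta_{\min})$ for which
$$\Delta(k)=\max_{\beta\in I}\mu_\beta(k)$$
is at least a threshold $\mu_*$. The cost of the second task grows like $1/\mu_*$, and they prove that this is unavoidable even for log-concave coefficients.

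Both tasks stop at the ends of $I$. But $I$ usually reflects the limits of an experiment or a Markov chain, and the values of interest may lie beyond it. We therefore ask:

> How many samples from $I$ are needed to estimate $Q_\beta$, and the coefficients that are typical at $\beta$, for all $\beta$ in a larger interval $J$?

The answer depends on the complex zeros of $Z$. Let $S=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\pi\}$. We consider two settings besides the log-concave one.

- In the *real-rooted setting*, all roots of $\sum_k c_k\lambda^k$ are real. Equivalently, $Z$ has no zeros in $U=S$.
- In the *zero-free setting*, $Z$ has no zeros in a given bounded Jordan domain $U\supset J$. We assume that $U$ is symmetric about the real axis and that its closure lies in $S$.

Throughout, $I\subsetneq J$ are fixed compact intervals of positive length, and $U$ is fixed. Implied constants may depend on these three sets. We assume $\varepsilon\in(0,\frac12)$ and $\gamma\in(0,\frac14)$, and that the size parameter ($n$, or $v$ below) exceeds a sufficiently large constant. We call $x$ an *$\varepsilon$-estimate* of $y$ if $|\log x-\log y|\le\varepsilon$. We write $z=\log Z$ and $q=\log Q_{\beta_{\max}}$. The mean and variance of $\mu_\beta$ are $z'(\beta)$ and $z''(\beta)$.

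**Applications and related work.** Estimation inside $I$ is well understood [13, 8, 9, 10]. Guo, Liu, Yang, Yin and Zhang [7] estimate $Q_{\beta_{\max}}$ with $O(q\log n/\varepsilon^2)$ non-adaptive samples. They show that this is optimal for real-valued Hamiltonians over a wide range of parameters. None of these works treats $\beta\notin I$. In physics the usual way to leave $I$ is histogram reweighting [5], whose relative variance at a fixed distance from $I$ is typically exponential in the system size.

Recovering a bounded analytic function from inexact values on an interval is a classical problem. The error is a fractional power of the noise level, and the power is a harmonic measure. See Demanet and Townsend [3] and Trefethen [17], and see [6] for Stieltjes functions. This principle underlies our upper bounds. Barvinok's interpolation method [1] uses zero-freeness in a similar way, starting from exact Taylor coefficients.

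These results do not determine the sample complexity. A sample carries more information than a noisy function value, and the extremal analytic functions need not come from polynomials with non-negative coefficients. On the lower-bound side, the closest work we know is that of Diakonikolas, Kane and Stewart [4]. They use Chebyshev roots to build two real-rooted distributions that are close at a single value of $\beta$. To our knowledge, no tight bounds for estimation outside $I$ have appeared before.

### 1.1 Our contribution

Let $\mathcal K_J$ be the set of integers in the interval $z'(J)$. These are the values of $H$ that are the mean of $\mu_\beta$ for some $\beta\in J$. We consider two problems, each to be solved with probability at least $1-\gamma$.

- $P^J_{\rm ratio}$: output a function $\hat Q$ such that $\hat Q_\beta$ is an $\varepsilon$-estimate of $Q_\beta$ for all $\beta\in J$.
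- $P^J_{\rm coef}$: output values $\hat c_k\ge0$ such that $\hat c_k>0$ for all $k\in\mathcal K_J$, and every positive $\hat c_k$ is an $\varepsilon$-estimate of $\bar c_k$.

Let $\omega$ be the bounded harmonic function on $U\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial U$. Thus $\omega(\beta)$ is the probability that planar Brownian motion from $\beta$ hits $I$ before leaving $U$. Define
$$\kappa=\max_{\beta\in J}\frac{2}{\omega(\beta)}>2,\qquad N(v,\varepsilon)=\frac1v\Big(\frac{v}{\varepsilon\log(v/\varepsilon)}\Big)^{\kappa}.$$

In the real-rooted setting we measure an instance by a known upper bound $v$ on the variance $z''(\beta_{\max})$. Our main result is the following.

**Theorem 1.** *Consider real-rooted instances with $z''(\beta_{\max})\le v$.*

*(a) A non-adaptive algorithm solves $P^J_{\rm ratio}$ with $O(N(v,\varepsilon)\log\frac1\gamma)$ samples, taken at $O(\log\frac v\varepsilon)$ distinct values of $\beta$.*

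*(b) If $\varepsilon\ge e^{-v^{1/4}}$, then every algorithm for $P^J_{\rm ratio}$, adaptive or not, has expected sample complexity $\Omega(N(v,\varepsilon)\log\frac1\gamma)$.*

One may always take $v=n/4$ or $v=O(q)$, and the hard instances have $n,q=O(v)$. So the theorem also holds with $n$ or $q$ in place of $v$.

**Theorem 2.** *Both parts of Theorem 1 hold for $P^J_{\rm coef}$ on real-rooted instances with $\log^2(v/\varepsilon)\le z''(\beta_{\max})\le v$.*

If $k$ is the mean at a point of $J$ at a fixed distance from $I$, then $\Delta(k)\le e^{-\Omega(z''(\beta_{\max}))}$. When the variance is $\Theta(n)$, the bounds of [8, 9] for such a coefficient are therefore exponential in $n$. Theorem 2 recovers it from polynomially many samples, and with overwhelming probability none of them equals $k$.

In the real-rooted setting the exponent is explicit. Put $\lambda_-=e^{\beta_{\min}}$ and $\lambda_+=e^{\beta_{\max}}$. The Schwarz–Christoffel formula gives, for $\beta>\beta_{\max}$,
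$$\omega(\beta)=\int_{e^\beta}^\infty\frac{dx}{\sqrt{x(x-\lambda_-)(x-\lambda_+)}}\Bigg/\int_{\lambda_+}^\infty\frac{dx}{\sqrt{x(x-\lambda_-)(x-\lambda_+)}},$$
and $\omega$ is symmetric about the midpoint of $I$. Here is one case in which the formula simplifies.

**Corollary 3.** *Suppose we can sample at $e^\beta\in[3,4]$ and want estimates for $e^\beta\in[2,6]$. For constant $\gamma$ and $\varepsilon\ge e^{-n^{1/4}}$, the sample complexity of $P^J_{\rm ratio}$ in the real-rooted setting is*
$$\Theta\Big(\frac{n^3}{\varepsilon^4\log^4(n/\varepsilon)}\Big).$$

Harmonic measure also gives the right exponent for other zero-free regions.

**Theorem 4.** *Fix $\nu>0$. In the zero-free setting, $P^J_{\rm ratio}$ can be solved with $O(\frac1n(n/\varepsilon)^{\kappa+\nu}\log\frac1\gamma)$ samples. If $\varepsilon\ge e^{-n^{1/4}}$, then every algorithm has expected sample complexity $\Omega(\frac1n(n/\varepsilon)^{\kappa-\nu}\log\frac1\gamma)$.*

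The upper bound here is a direct use of classical extrapolation. The content of the theorem is the lower bound: neither positivity of the coefficients, nor adaptivity, nor the full histogram of the samples can improve the exponent.

Log-concavity alone does not suffice for any of these results.

**Proposition 5.** *In the log-concave setting, $P^J_{\rm ratio}$ requires $e^{\Omega(n)}$ samples.*

### 1.2 Algorithm overview

In the real-rooted setting, $z'$ is a rational function of $\lambda=e^\beta$ with poles on the negative axis. We estimate it by sample means at $d\approx\log(v/\varepsilon)$ points of $I$. We then interpolate by a rational function with prescribed negative poles, and integrate. Fourier inversion along a short vertical segment gives the coefficients.

The interpolation error is governed by a Blaschke product that vanishes at the nodes. For certain constants $1<\rho_*<R$, this product has size $R^{-d}$ on $I$ and $(\rho_*/R)^d$ at the far end of $J$. Balancing bias against noise gives accuracy $v(\rho_*/R)^d/d$ from $R^{2d}/v$ samples.

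The lower bound uses nearly the same Blaschke product. It produces two real-rooted polynomials whose ratio is almost constant on $I$ but not on $J$. We raise them to a high power, and show by a saddle-point estimate that one sample gives only $O(vR^{-2d})$ information about which of them is in use.

### 1.3 Computational extensions

We count oracle calls only. The remaining work consists of evaluating and integrating functions built from a rational function of degree $O(\log(v/\varepsilon))$. Approximate oracles can be used through the coupling argument of [8, Theorem 8].

### 1.4 Miscellaneous formulas and definitions

- For real $\alpha$ and integer $k$,
$$c_k=\frac1{2\pi}\int_{-\pi}^{\pi}Z(\alpha+it)\,e^{-k(\alpha+it)}\,dt.\tag{1}$$

- If $Z$ has no zeros in $U$, then $z'(\zeta)=\sum_i e^\zeta/(e^\zeta-x_i)$, with at most $n$ roots $x_i\notin\exp(U)$. Hence $z',z'',z'''$ are $O(n)$ on compact subsets of $U$.

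- In the real-rooted setting, $Z(\zeta)$ is proportional to $\prod_i(e^\zeta+r_i)$ with $r_i\ge0$. So $\mu_\beta$ is the law of a sum of independent Bernoulli variables with means $p_i=e^\beta/(e^\beta+r_i)$. On the real line this gives $|z'''|\le z''\le\min\{z',n/4\}$, and hence $q\ge(1-e^{-|I|})\,z''(\beta_{\max})$.

  Write $\sigma^2=z''(\beta_{\max})=\Theta(\sum_i r_i/(1+r_i)^2)$. Then $z''=\Theta(\sigma^2)$ on $J$, and $z'''=O(\sigma^2)$ on compact subsets of $S$. From $|1-p+pe^{it}|^2=1-2p(1-p)(1-\cos t)$ we get
$$|Z(\alpha+it)|\le Z(\alpha)\,e^{-2z''(\alpha)t^2/\pi^2}\qquad(|t|\le\pi).\tag{2}$$

- The Chebyshev polynomial $T_d$ satisfies $T_d(y)=\frac12(w^d+w^{-d})$ for $y=\frac12(w+w^{-1})$. Its zeros are $y_j=\cos\frac{(2j-1)\pi}{2d}$ for $j=1,\dots,d$. The Lagrange polynomials for these nodes are
$$\chi_j(y)=\frac{T_d(y)}{T_d'(y_j)(y-y_j)}=\frac1d\Big(1+2\sum_{i=1}^{d-1}T_i(y_j)T_i(y)\Big).\tag{3}$$

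- We prove the following standard local limit estimate in Appendix A.

**Lemma 6.** *Let $\alpha$ be real and $\sigma$ sufficiently large. Suppose that $z''(\alpha)=\Theta(\sigma^2)$, that $z'''=O(\sigma^2)$ in a disc of constant radius about $\alpha$, and that $|Z(\alpha+it)|\le Z(\alpha)e^{-\Omega(\sigma^2t^2)}$ for $|t|\le\pi$. Then $\mu_\alpha(k)=\Theta(1/\sigma)$ for every integer $k$ with $|k-z'(\alpha)|=O(\sigma)$.*

## 2 Main data structures and subroutines

We use a change of variable, a family of polynomials, and one sampling procedure.

**The conformal map.** Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. There are $R>1$ and a conformal bijection $\varphi:U\to\mathcal E_R$ that commutes with conjugation, increases on the real axis, and maps $I$ onto $[-1,1]$. To see this, map both domains symmetrically onto the unit disc so that $I$ and $[-1,1]$ become segments centered at $0$. The length of the second segment moves continuously from $2$ to $0$ as $R$ grows, so for some $R$ the segments agree.

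For $\zeta\in U\setminus I$ write $\varphi(\zeta)=\frac12(w+w^{-1})$ with $1<|w|<R$. Then $w$ is holomorphic on $U\setminus I$. Put $\rho(\zeta)=|w(\zeta)|$, with $\rho=1$ on $I$, and let $\rho_*=\max_J\rho$. The maximum is attained at an endpoint $\beta_*$ of $J$. We have $|T_d(\varphi)|\le\rho^d$ and $\omega=\log(R/\rho)/\log R$. Therefore
$$R^{2}=(R/\rho_*)^{\kappa}.\tag{4}$$
For $\alpha\in I$ we have $\cosh\log\rho(\zeta)=\frac12(|\varphi(\zeta)-1|+|\varphi(\zeta)+1|)\le1+|\varphi(\zeta)-\varphi(\alpha)|$. So on compact subsets of $U$,
$$\log\rho(\zeta)=O(|\zeta-\alpha|^{1/2}).\tag{5}$$
The *nodes of order $d$* are the points $\alpha_j=\varphi^{-1}(y_j)\in I$ for $j=1,\dots,d$.

**Blaschke products.** For the rest of this section let $U=S$. For real $\alpha$, the function $b_\alpha(\zeta)=\tanh\frac{\zeta-\alpha}4$ maps $S$ conformally onto the unit disc. The next construction is the one behind the rational approximations of Zolotarev and Newman [15].

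**Lemma 7.** *Let $\mathcal A$ be a non-empty finite set of reals. Put $B=\prod_{\alpha\in\mathcal A}b_\alpha$ and $W(\lambda)=\prod_{\alpha\in\mathcal A}(\lambda-e^\alpha)$. There is a monic real polynomial $P$ of degree $|\mathcal A|$ such that:*

*(a) $W(e^\zeta)/P(e^\zeta)=2B(\zeta)/(1+B(\zeta)^2)$ on $S$;*

*(b) $|P|\le|W|$ on $(-\infty,0]$;*

*(c) $P+W$ and $P-W$ have non-negative coefficients;*

*(d) for real $|t|<1$, all roots of $P+tW$ are real and negative.*

*Proof.* Let $A_\pm(x)=\prod_{\alpha}(x\pm e^{\alpha/2})$, and define $P$ by $P(x^2)=\frac12(A_+(x)^2+A_-(x)^2)$. The right side is even, so this is well defined. We have $W(x^2)=A_+A_-$, and $B=A_-/A_+$ at $x=e^{\zeta/2}$. This gives (a). For imaginary $x$ we have $|A_+|=|A_-|$, which gives (b).

Next, $P\pm W=\frac12(A_+\pm A_-)^2$, and $A_+\pm A_-$ is twice the even or the odd part of $A_+$. This gives (c).

A root $e^\zeta$ of $P+tW$ with $\zeta\in S$ would give $B^2+2tB+1=0$. This forces $|B|=1$, which is impossible in $S$. Finally $P(0)=|W(0)|>0$, so $0$ is not a root. ∎

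**Lemma 8.** *Let $B_d=\prod_{j=1}^d b_{\alpha_j}$, over the nodes of order $d$. Then $B_d/T_d(\varphi)$ is holomorphic on $S$ and has modulus $\Theta(R^{-d})$ everywhere on $S$.*

*Proof.* The two functions have the same simple zeros, so the quotient and its reciprocal are holomorphic. As $\zeta$ leaves every compact subset of $S$, we have $|B_d|\to1$, and all limit points of $|T_d(\varphi)|$ lie in $[\frac12(R^d-R^{-d}),\frac12(R^d+R^{-d})]$. Apply the maximum principle to the quotient and to its reciprocal. ∎

**Extrapolate.** Let $\lambda_j=e^{\alpha_j}$, and let $P,W$ be given by Lemma 7 for $\mathcal A=\{\alpha_2,\dots,\alpha_d\}$. Omitting one node is what makes the error scale with the variance rather than with $n$. Define
$$\ell_j(\zeta)=\frac{P(\lambda_j)}{P(e^\zeta)}\prod_{i\ne j}\frac{e^\zeta-\lambda_i}{\lambda_j-\lambda_i}\qquad(j=1,\dots,d).$$
These functions are holomorphic on $S$.

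> **Algorithm 1:** Extrapolate$(d)$.
> 1. Set $s=\lceil R^{2d}/(vd)\rceil$.
> 2. For $j=1,\dots,d$, let $\bar X_j$ be the mean of $s$ samples from $\mu_{\alpha_j}$.
> 3. Return the function $\hat z(\zeta)=\int_{\beta_{\min}}^\zeta\sum_j\bar X_j\,\ell_j(x)\,dx$.

We write $E(\zeta)=\hat z(\zeta)-z(\zeta)+z(\beta_{\min})$ for the error, and put $\bar\rho=\max\{\rho,\sqrt{\rho_*}\}$. In Section 4 we show the following.

**Theorem 9.** *Extrapolate$(d)$ uses at most $R^{2d}/v+d$ samples. With probability at least $9/10$,*
$$|E'(\zeta)|=O\big(v\,(\bar\rho(\zeta)/R)^d\big)\qquad\text{for all }\zeta\in J+i[-1,1].$$

We call a run *good* if this bound holds.

## 3 Solving $P^J_{\rm ratio}$ and $P^J_{\rm coef}$

Let $L=\log(v/\varepsilon)$ and let $\eta>0$ be a small constant. We call Extrapolate$(d)$ with the least $d$ such that
$$(\rho_*/R)^d\le\eta\varepsilon L/v.$$
Since $v$ is large, $d=\Theta(L)$ with constants that do not depend on $\eta$. In a good run,
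$$|E'(\zeta)|=O\big(\eta\varepsilon L\,(\bar\rho(\zeta)/\rho_*)^d\big).\tag{6}$$

*Proof of Theorem 1(a).* On each component of $J\setminus I$, the function $\rho=|\varphi|+\sqrt{\varphi^2-1}$ is monotone with derivative bounded away from zero. Hence $\int_J\bar\rho^{\,d}=O(\rho_*^d/d)$. Since $E(\beta_{\min})=0$, Eq. (6) gives
$$|E(\beta)|=O(\eta\varepsilon)\qquad\text{for all }\beta\in J.\tag{7}$$
For small $\eta$, the function $\hat Q_\beta=e^{\hat z(\beta)}$ is therefore a correct output.

By (4) we have $R^{2d}/v=O(N(v,\varepsilon))$. Also $d=O(N(v,\varepsilon))$, because $N(v,\varepsilon)\ge e^L/L^2$. The pointwise median of $O(\log\frac1\gamma)$ independent runs is correct with probability at least $1-\gamma$. ∎

### 3.1 Estimating the coefficients

We substitute $\hat z$ into (1). Fourier inversion with a local limit theorem was used to extract coefficients from an approximate partition function in [12].

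By (2) there is a constant $a>0$ with $|Z(\alpha+it)|\le Z(\alpha)e^{-a\sigma^2t^2}$ for $\alpha\in J$ and $|t|\le\pi$. Put $t_0=(aL)^{-1/2}\le1$.

> **Algorithm 2:** Solving $P^J_{\rm coef}$.
> 1. Call $\hat z\leftarrow$ Extrapolate$(d)$.
> 2. For each $k$, choose $\alpha\in J$ minimizing $|\hat z'(\alpha)-k|$.
> 3. If the minimum exceeds $L$, set $\hat c_k=0$. Otherwise set $\hat c_k=\frac1{2\pi}\int_{-t_0}^{t_0}e^{\hat z(\alpha+it)-k(\alpha+it)}\,dt$.

*Proof of the upper bound in Theorem 2.* Suppose the run is good. By (6) we have $|E'|\le L$ on $J$. So every $k\in\mathcal K_J$ passes the test in line 3.

Now let $k$ be any index that passes, with its value $\alpha$. By hypothesis $L\le\sigma$, so $|k-z'(\alpha)|\le2\sigma$. Lemma 6 gives $\mu_\alpha(k)=\Theta(1/\sigma)$.

We claim that $\log\bar\rho(\alpha+it)\le\log\rho_*+O(t^2)$ for $|t|\le1$. If $\rho(\alpha)\ge\sqrt{\rho_*}$, then the segment stays away from $I$, and $\log\rho(\alpha+it)$ is a smooth even function of $t$. Otherwise, uniform continuity gives $\rho(\alpha+it)\le\rho_*$ for $|t|$ below a constant, and for larger $|t|$ the claim is trivial.

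Since $dt_0^2=O(1)$, the claim together with (6) and (7) gives
$$|E(\alpha+it)|=O\big(\eta\varepsilon(1+\sigma|t|)\big)\qquad(|t|\le t_0).$$
We have $\bar c_k=Q_\alpha e^{-\alpha k}\mu_\alpha(k)$. Using (1) and $|e^E-1|\le|E|e^{|E|}$, we obtain
$$\frac{|\hat c_k-\bar c_k|}{\bar c_k}\le O(\sigma)\int_{|t|\le t_0}e^{-a\sigma^2t^2}\big|e^{E(\alpha+it)}-1\big|\,dt+O(\sigma)\int_{|t|>t_0}e^{-a\sigma^2t^2}dt=O(\eta\varepsilon)+O(e^{-\sigma^2/L}).$$
The last term is $O(e^{-L})=O(\varepsilon/v)$. The value $\hat c_k$ is real by conjugate symmetry. So for small $\eta$ it is an $\varepsilon$-estimate of $\bar c_k$.

To amplify, make $O(\log\frac1\gamma)$ runs, so that with probability $1-\gamma$ more than three quarters are good. For each $k$, output $0$ unless more than half of the runs give a positive value. In that case output the median of the positive values, most of which come from good runs. ∎

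### 3.2 The zero-free setting

*Proof of the upper bound in Theorem 4.* Fix $R_1\in(\rho_*,R)$. Run Algorithm 1 with the nodes of $U$, with $\chi_j\circ\varphi$ in place of $\ell_j$, and with $s=\lceil R_1^{2d}/n\rceil$.

The function $f=z'\circ\varphi^{-1}$ is $O(n)$ on the closure of $\mathcal E_{R_1}$. By Hermite's formula, its interpolation error at $y\in\varphi(J)$ is
$$\frac{T_d(y)}{2\pi i}\oint_{\partial\mathcal E_{R_1}}\frac{f(x)\,dx}{T_d(x)(x-y)}=O\big(n(\rho_*/R_1)^d\big).$$
By (3), $|\chi_j|=O(\rho_*^d/d)$ on $\varphi(J)$. Also $\mathbb E|\bar X_j-z'(\alpha_j)|=O(\sqrt{n/s})=O(nR_1^{-d})$. So by Markov's inequality, with probability $9/10$ we have $|E'|=O(n(\rho_*/R_1)^d)$ on all of $J$.

Choose the least $d$ for which $(R_1/\rho_*)^d$ exceeds a large constant times $n/\varepsilon$. Then $|E|\le\varepsilon$ on $J$. The number of samples is $O(\frac dn(n/\varepsilon)^{\kappa_1})$, where $\kappa_1=2\log R_1/\log(R_1/\rho_*)$. This exponent tends to $\kappa$ as $R_1\to R$, and $d=O(\log(n/\varepsilon))$. Taking medians completes the proof. ∎

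## 4 Proof of Theorem 9: Procedure Extrapolate

The sample count is immediate. Fix constants $R_1<R_2<R$ such that $\rho\le R_1$ on $J+i[-1,1]$. All estimates in this section are uniform on the compact set $\{\rho\le R_2\}$. Define
$$\Psi(\zeta)=\frac{(e^\zeta-\lambda_1)\,W(e^\zeta)}{P(e^\zeta)}.$$
The maps $\exp$, $\varphi$ and $b_{\alpha_j}$ are injective on $S$. So each of $|e^\zeta-\lambda_j|$, $|\varphi(\zeta)-y_j|$ and $|b_{\alpha_j}(\zeta)|$ is $\Theta(|\zeta-\alpha_j|)$. The product $B=b_{\alpha_2}\cdots b_{\alpha_d}$ satisfies $|B|\le|b_{\alpha_2}|\le1-\Omega(1)$. Lemmas 7(a) and 8 now give
$$|\Psi|=\Theta(|B_d|)=\Theta\big(R^{-d}|T_d(\varphi)|\big).\tag{8}$$

We split $E'$ into a bias and a noise term.

**Proposition 10.** *We have $|z'(\zeta)-\sum_jz'(\alpha_j)\ell_j(\zeta)|=O(v(\rho(\zeta)/R)^d)$.*

*Proof.* Write $\lambda=e^\zeta$, so that $z'=\sum_i\lambda/(\lambda+r_i)$. Consider one term $\lambda/(\lambda+r)$. Its interpolant has the form $p(\lambda)/P(\lambda)$ with $\deg p\le d-1$. The polynomial $\lambda P(\lambda)-(\lambda+r)p(\lambda)$ has degree at most $d$ and vanishes at $\lambda_1,\dots,\lambda_d$. It therefore equals $h\cdot(\lambda-\lambda_1)W(\lambda)$ for some number $h$.

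Setting $\lambda=-r$ and using Lemma 7(b) gives $|h|\le r/(r+\lambda_1)$. Hence
$$\Big|\frac\lambda{\lambda+r}-\frac{p(\lambda)}{P(\lambda)}\Big|\le\frac{r\,|\Psi(\zeta)|}{(r+\lambda_1)\,|\lambda+r|}=O\Big(\frac{r}{(1+r)^2}\Big)\,|\Psi(\zeta)|.$$
The sum over all roots is $O(\sigma^2|\Psi|)$. Now use $\sigma^2\le v$ and (8). ∎

**Proposition 11.** *Let $\Xi=\sum_j(\bar X_j-z'(\alpha_j))\,\ell_j$. With probability at least $9/10$, we have $|\Xi|=O(v(\bar\rho/R)^d)$ on $\{\rho\le R_1\}$.*

*Proof.* The function $\ell_j$ is $\Psi/(e^\zeta-\lambda_j)$, normalized to equal $1$ at $\alpha_j$. By (8) and the first formula in (3), $|\ell_j|=\Theta(|\chi_j(\varphi)|)$. By the second formula, $|\ell_j|=O(\rho^d/d)$ on the ring $\mathcal R=\{\rho_*^{1/4}\le\rho\le R_2\}$.

The variables $\bar X_j$ are independent and unbiased, with variance $O(v/s)$. So on $\mathcal R$,
$$\mathbb E|\Xi|^2=O\Big(\frac{v\rho^{2d}}{sd}\Big)=O\big(v^2(\rho/R)^{2d}\big).$$
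By Markov's inequality, with probability $9/10$ the area integral of $|\Xi/w^d|$ over $\mathcal R$ is $O(vR^{-d})$. Since $\Xi/w^d$ is holomorphic there, the mean value property gives $|\Xi/w^d|=O(vR^{-d})$ on the smaller ring $\{\sqrt{\rho_*}\le\rho\le R_1\}$. The maximum principle for $\Xi$ covers the region $\{\rho\le\sqrt{\rho_*}\}$. ∎

Adding the two bounds proves Theorem 9.

## 5 Applications

*Proof of Corollary 3.* In the variable $\lambda=e^\zeta$, the domain $S\setminus I$ becomes the complement of $[-\infty,0]\cup[3,4]$ in the Riemann sphere. The involution $\lambda\mapsto4(\lambda-3)/(\lambda-4)$ exchanges the two slits, so it takes $\omega$ to $1-\omega$. It fixes $2$ and $6$. Thus $\omega=\frac12$ at both ends of $J$, and $\kappa=4$. Apply Theorem 1. ∎

Let $c_k$ be the total weight of $k$-edge matchings in a graph with positive edge weights. By the Heilmann–Lieb theorem [11] this instance is real-rooted. So the *sizes* of random matchings at fugacities in $I$ determine the partition ratios on $J$, at the cost given in Theorem 1, with no other access to the graph. The same applies to independent sets in claw-free graphs [2], and to determinantal processes.

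The cost is optimal already for weighted matchings. Our hard instances have negative roots, so up to scaling they are matching polynomials of disjoint weighted edges. These are statements about the oracle model, and we do not claim faster counting when the graph is known.

The upper bound of Theorem 4 applies whenever a zero-free region is known. One example is the ferromagnetic Ising model as a function of a non-zero external field [14].

## 6 Lower bounds on sample complexity

Each lower bound uses two instances $c^{(0)},c^{(1)}$ for which no output is correct on both. We write $Z_i$, $z_i$ and $\mu^{(i)}_\beta$ for the associated objects. The following fact is standard, and is used in the same way in [7].

**Lemma 12.** *Suppose $\mathrm{KL}(\mu^{(1)}_\alpha\|\mu^{(0)}_\alpha)\le D$ for all $\alpha\in I$. An algorithm that identifies each of the two instances with probability at least $1-\gamma$ has expected sample complexity $\Omega(\frac1D\log\frac1\gamma)$ on $c^{(1)}$.*

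*Proof.* By the chain rule, the divergence between the two transcript distributions is at most $D$ times the expected number of queries on $c^{(1)}$. By data processing it is at least $(1-2\gamma)\log\frac{1-\gamma}\gamma$. ∎

We say that two instances are *twins* if neither has a zero in $U$ and, with $\lambda=e^\zeta$,
$$Z_0=(1+\lambda)^{\lfloor n/2\rfloor}F(\lambda)^m,\qquad Z_1=(1+\lambda)^{\lfloor n/2\rfloor}\big(F(\lambda)+\tfrac12V(\lambda)\big)^m,\qquad m=\Big\lfloor\frac n{2\deg F}\Big\rfloor,$$
where $F+V$ and $F-V$ are polynomials with non-negative coefficients. Twins have degree at most $n$, and $2^{-m}c^{(0)}_k\le c^{(1)}_k\le2^mc^{(0)}_k$ for every $k$. We put
$$u=Z_1/Z_0=\big(1+V/(2F)\big)^m.$$

Fix a small constant $\delta>0$ such that all points within distance $2\delta$ of $J$ lie in $U$, and $\rho\le\rho_*$ within distance $\delta$ of $I$. Each twin is the product of a binomial factor and a polynomial with non-negative coefficients. So by (2) there is a constant $a>0$ such that, for real $\alpha$ within $\delta$ of $J$ and $i\in\{0,1\}$,
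$$z_i''(\alpha)\ge2an,\qquad |Z_i(\alpha+\mathrm it)|\le Z_i(\alpha)\,e^{-ant^2}\quad(|t|\le\pi).\tag{9}$$
Zero-freeness gives $z_i'',z_i'''=O(n)$ near such $\alpha$. Hence Lemma 6 applies with $\sigma^2=n$.

The next lemma says that the ratio of two corresponding coefficients is close to the value of $u$ at the saddle point.

**Lemma 13.** *Let $\alpha$ be real and within $\delta$ of $J$, and suppose $k=z_0'(\alpha)$ is an integer. For $y>0$ and $0<t_1\le\delta$,*
$$\Big|\frac{c^{(1)}_k}{c^{(0)}_k}-y\Big|\le O(\sqrt n)\int_{-t_1}^{t_1}e^{-ant^2}|u(\alpha+it)-y|\,dt+O\big((u(\alpha)+y)\,e^{-ant_1^2}\big).$$

*Proof.* By (1),
$$\mu^{(0)}_\alpha(k)\Big(\frac{c^{(1)}_k}{c^{(0)}_k}-y\Big)=\frac1{2\pi}\int_{-\pi}^\pi\frac{(Z_1-yZ_0)(\alpha+it)}{Z_0(\alpha)}\,e^{-ikt}\,dt.$$
For $|t|\le t_1$ write $Z_1-yZ_0=(u-y)Z_0$ and use (9). For $|t|>t_1$ apply (9) to $Z_1$ and $Z_0$ separately. Finally, $\mu^{(0)}_\alpha(k)=\Theta(n^{-1/2})$ by Lemma 6. ∎

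**Proposition 14.** *Let $d=O(n^{1/4})$. Suppose that twins satisfy*
$$|u(\zeta)|=\Theta(1),\qquad|u'(\zeta)|=O\big(n(\rho(\zeta)/R)^d\big)\tag{10}$$
*for all $\zeta$ within distance $\delta$ of $I$. Then distinguishing them with probability $1-\gamma$ takes $\Omega(\frac{R^{2d}}n\log\frac1\gamma)$ samples in expectation.*

*Proof.* Fix $\alpha\in I$ and put $\Lambda=\sqrt n\,R^{-d}$. Suppose $|\zeta-\alpha|=x/\sqrt n\le\delta$. By (5) and $d=O(n^{1/4})$, we have $\rho^d\le e^{O(\sqrt x)}$ on the segment from $\alpha$ to $\zeta$. Integrating (10) along it gives
$$|u(\zeta)-u(\alpha)|=O\big(\Lambda xe^{O(\sqrt x)}\big)=O\big(\Lambda e^{an|\zeta-\alpha|^2/4}\big).\tag{11}$$

On the common support let $x_k=\mu^{(1)}_\alpha(k)/\mu^{(0)}_\alpha(k)=c^{(1)}_k/(u(\alpha)c^{(0)}_k)$. Then
$$\mathrm{KL}(\mu^{(1)}_\alpha\|\mu^{(0)}_\alpha)=\sum_k\mu^{(0)}_\alpha(k)\,(x_k\log x_k-x_k+1).$$
Call $k$ *central* if $k=z_0'(\alpha+h_k)$ for some $|h_k|\le\delta/2$.

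For central $k$, apply Lemma 13 at $\alpha+h_k$ with $y=u(\alpha)$ and $t_1=\delta/2$. Together with (11), this gives
$$|x_k-1|=O(\Lambda e^{anh_k^2/4})+e^{-\Omega(n)}.$$
By Lemma 6 and $z_0''\ge2an$,
$$\mu^{(0)}_\alpha(k)=\mu^{(0)}_{\alpha+h_k}(k)\,e^{z_0(\alpha+h_k)-z_0(\alpha)-kh_k}=O\big(n^{-1/2}e^{-anh_k^2}\big).$$
Consecutive values $h_k$ are $\Omega(1/n)$ apart, so $\sum_kn^{-1/2}e^{-anh_k^2/2}=O(1)$. Since $x\log x-x+1\le(x-1)^2$, the central indices contribute $O(\Lambda^2)+e^{-\Omega(n)}$.

For the other indices we use Chernoff's bound with parameter $h=\pm\delta/2$. Under either instance, the corresponding tail has probability at most
$$\frac{Z_i(\alpha+h)}{Z_i(\alpha)}\,e^{-hz_0'(\alpha+h)}=O\big(e^{z_0(\alpha+h)-z_0(\alpha)-hz_0'(\alpha+h)}\big)=e^{-\Omega(n)},$$
where the first equality uses $u=\Theta(1)$. As $\log x_k=O(n)$, these indices contribute $e^{-\Omega(n)}$.

The divergence is therefore $O(\Lambda^2)+e^{-\Omega(n)}=O(nR^{-2d})$. Apply Lemma 12. ∎

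### 6.1 Bounds for $P^J_{\rm ratio}$ in the real-rooted setting

Define
$$f=R^{-d}(\varphi^2-1)\,T_d(\varphi).$$
For $y=\frac12(w+w^{-1})$ we have $(y^2-1)T_d'(y)=\frac d4(w-w^{-1})(w^d-w^{-d})$. So on compact subsets of $U$,
$$|f|=O\big((\rho/R)^d\big),\quad|f'|=O\big(d(\rho/R)^d\big),\quad|f(\beta_*)|=\Theta\big((\rho_*/R)^d\big),\quad f(\beta_{\min})=0.\tag{12}$$
Without the factor $\varphi^2-1$, the derivative at the ends of $I$ would be larger by a factor $d$, and the bound would not be tight.

*Proof of Theorem 1(b).* Let $n=\lfloor v\rfloor$. For a large constant $C$, let $d$ be the largest integer with
$$\frac nd\,(\rho_*/R)^d\ge C\varepsilon.$$
The left side is then $\Theta(C\varepsilon)$, and $d=\Theta(\log(v/\varepsilon))=O(n^{1/4})$.

Apply Lemma 7 to $\mathcal A=\{\alpha_1,\dots,\alpha_d,\beta_{\min},\beta_{\max}\}$, and take $F=P$ and $V=W$. By parts (c) and (d) we get real-rooted twins. Their variance is at most $n/4\le v$. We have $m=\Theta(n/d)$, and by part (a),
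$$u=\Big(1+\frac B{1+B^2}\Big)^m.$$
By Lemma 8, the quotient $B/f$ is holomorphic with modulus $\Theta(1)$ on compact subsets of $S$. By Cauchy's estimate its derivative is $O(1)$ there. Hence (12) also holds with $B$ in place of $f$.

It follows that $u(\beta_{\min})=1$ and $|\log u(\beta_*)|=\Theta(m|B(\beta_*)|)=\Theta(C\varepsilon)$. Fix $C$ so that $|\log u(\beta_*)|\ge10\varepsilon$. Then an $\varepsilon$-estimate of $Q_{\beta_*}$ distinguishes the twins.

Wherever $\rho\le\rho_*(1+O(1/d))$, we have $m|B|=O(\varepsilon)$. At such points
$$|u|=\Theta(1),\qquad|u'|=O(m|B'|)=O\big(n(\rho/R)^d\big).\tag{13}$$
In particular (10) holds. By (4) and the choice of $d$, we have $R^{2d}/n=\Theta(N(v,\varepsilon))$. Proposition 14 completes the proof. ∎

### 6.2 Bounds for $P^J_{\rm coef}$ in the real-rooted setting

*Proof of the lower bound in Theorem 2.* We use the same twins. Their variance is $\Theta(v)$, which exceeds $\log^2(v/\varepsilon)$. Suppose $\beta_*=\max J$; the other case is symmetric. Let $k=\lfloor z_0'(\beta_*)-\sqrt n\rfloor$ and define $\alpha$ by $z_0'(\alpha)=k$. Then $\beta_*-\alpha=\Theta(n^{-1/2})$.

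By (13), on the disc $|\zeta-\beta_*|\le2/d$ we have $|u|=\Theta(1)$ and $|u'|=O(\varepsilon d)$. Thus $z_1'(\beta_*)-z_0'(\beta_*)=u'(\beta_*)/u(\beta_*)=O(n^{1/4})$. Both intervals $z_i'(J)$ have length $\Omega(n)$. So $k\in\mathcal K_J$ for both instances.

Lemma 13 with $y=u(\beta_*)$ and $t_1=1/d$ gives
$$\Big|\frac{c^{(1)}_k}{c^{(0)}_k}-u(\beta_*)\Big|=O\Big(\frac{\varepsilon d}{\sqrt n}\Big)+e^{-\Omega(\sqrt n)}=o(\varepsilon).$$
Since $Z_0(\beta_{\min})=Z_1(\beta_{\min})$, the two values of $\log\bar c_k$ differ by at least $9\varepsilon$. So a solution to $P^J_{\rm coef}$ distinguishes the twins, and the bound follows as before. ∎

### 6.3 Bounds for $P^J_{\rm ratio}$ in the zero-free setting

Here we approximate $f$ by a rational function whose poles surround $U$. Its denominator may have negative coefficients, and we repair this with a multiplier. The following quantitative case of Pólya's theorem (compare [16]) is proved in Appendix B.

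**Lemma 15.** *Let $\xi=\frac12\sin^2(\theta/2)>0$, and let $K\ge1/\xi$ be an integer. If $e_0,e_1\in[-\xi,\xi]$, then $(1+x)^K(x^2-2x\cos\theta+1+e_1x+e_0)$ has non-negative coefficients.*

*Proof of the lower bound in Theorem 4.* The level curves of the exterior Riemann map of $U$ bound symmetric Jordan domains that decrease to $\overline U$. By the Carathéodory kernel theorem their normalized Riemann maps converge to that of $U$, so their exponents converge to $\kappa$. Fix one such domain $U'\subset S$ with exponent $\kappa'\ge\kappa-\nu/2$.

From now on $\varphi,\rho,R,\rho_*,\beta_*$ and $f$ refer to $U'$. The estimates (12) still hold. So does Proposition 14, whose proof uses only (5) and $R>1$ from the conformal map. For a large constant $C$, let $d$ be the largest integer with
$$\frac n{d^5}\,(\rho_*/R)^d\ge C\varepsilon.$$
Then $d=\Theta(\log(n/\varepsilon))=O(n^{1/4})$.

**Rational approximation.** Fix $R_1<R$ with $\rho<R_1$ on $\overline U$, and put $g(w)=\exp\varphi^{-1}(\frac12(w+w^{-1}))$. Regard $f$ as a function of $\lambda=e^\zeta$. For $\lambda\in\exp(U)$, Cauchy's formula gives
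$$f(\lambda)=\frac1{2\pi i}\oint_{|w|=R_1}\frac{f(g(w))\,g'(w)}{g(w)-\lambda}\,dw.$$
Let $\psi(\lambda)$ be the trapezoidal approximation to this integral at the $2M$ points $w_j$ with $w_j^{2M}=-R_1^{2M}$. The integrand is holomorphic and $O(1)$ in a fixed annulus around the contour. So its Laurent coefficients decay geometrically, and the error is $e^{-\Omega(M)}$. Choose $M=\Theta(d)$ so that
$$|\psi-f|\le R^{-2d}\quad\text{on }U.\tag{14}$$

The points $w_j$ are non-real and come in conjugate pairs. Combining the pairs gives
$$\psi=\frac1M\sum_{j=1}^M\frac{G_j}{D_j},\qquad D_j(\lambda)=\lambda^2-2r_j\lambda\cos\theta_j+r_j^2.$$
Here $g(w_j)=r_je^{i\theta_j}$ with $r_j=\Theta(1)$ and $|\theta_j|<\pi$. Each $G_j$ is a real polynomial of degree at most one with $O(1)$ coefficients.

We have $|\operatorname{Im}(w_j+w_j^{-1})|=\Omega(1/M)$. Since $\varphi$ commutes with conjugation and is Lipschitz on compact sets, it follows that $|\theta_j|=\Omega(1/M)$.

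**The twins.** Apply Lemma 15 with $x=\lambda/r_j$. We obtain $K=\Theta(d^2)$ and $\tau=\Theta(d^{-2})$ such that all polynomials $(\lambda+r_j)^K(D_j\pm\tau G_j)$ have non-negative coefficients. By averaging the two signs, so does $(\lambda+r_j)^KD_j$. Set
$$F=\prod_{j=1}^M(\lambda+r_j)^KD_j,\qquad V=\tau\psi F.$$
Then
$$F\pm V=\frac1M\sum_j(\lambda+r_j)^K(D_j\pm\tau G_j)\prod_{i\ne j}(\lambda+r_i)^KD_i$$
has non-negative coefficients. The roots of $F$ lie outside $\exp(U)$. So do those of $F+\frac12V=F\cdot(1+\frac12\tau\psi)$, because $\psi=O(1)$ on $U$. We therefore have twins, with
$$\deg F=\Theta(d^3),\qquad m\tau=\Theta(n/d^5),\qquad u=(1+\tfrac12\tau\psi)^m.$$

**Conclusion.** By (12) and (14), for large $C$ we have $|\log u(\beta_*)|\ge10\varepsilon$ and $|\log u(\beta_{\min})|\le\varepsilon$. So an $\varepsilon$-estimate of $Q_{\beta_*}$ distinguishes the twins.

Within distance $\delta$ of $I$ we have $m\tau|\psi|=O(\varepsilon)$. Cauchy's estimate applied to (14) gives $|\psi'|=O(d(\rho/R)^d)$ there. Hence (10) holds. By Proposition 14 and (4), the expected number of samples is
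$$\Omega\Big(\frac1n\Big(\frac n{\varepsilon d^5}\Big)^{\kappa'}\log\frac1\gamma\Big)\ge\Omega\Big(\frac1n\Big(\frac n\varepsilon\Big)^{\kappa-\nu}\log\frac1\gamma\Big).\qquad∎$$

### 6.4 Bounds for $P^J_{\rm ratio}$ in the log-concave setting

*Proof of Proposition 5.* Fix $\beta\in J\setminus I$; by symmetry assume $\beta>\beta_{\max}$. Let $c^{(0)}_k=\binom nk$, and let $k_0$ be the midpoint of $z_0'(\beta_{\max})$ and $z_0'(\beta)$. Let $c^{(1)}$ agree with $c^{(0)}$ for $k\le k_0$ and vanish for $k>k_0$. Both sequences are log-concave, and $Z_1(\alpha)/Z_0(\alpha)=\mu^{(0)}_\alpha([0,k_0])$.

By Hoeffding's inequality, this ratio is $1-e^{-\Omega(n)}$ for $\alpha\in I$ and $e^{-\Omega(n)}$ at $\alpha=\beta$. So an estimate of $Q_\beta$ distinguishes the instances. On $I$ the divergence is $-\log\mu^{(0)}_\alpha([0,k_0])=e^{-\Omega(n)}$. Apply Lemma 12. ∎

## A Proof of Lemma 6

Put $y=(k-z'(\alpha))/\sigma=O(1)$ and $b=z''(\alpha)/\sigma^2=\Theta(1)$. Substituting $t=x/\sigma$ in (1) gives
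$$\sigma\mu_\alpha(k)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\frac{Z(\alpha+ix/\sigma)}{Z(\alpha)}\,e^{-ikx/\sigma}\,dx.$$
For $|x|\le\sigma^{1/4}$, Taylor's theorem shows that the integrand is $e^{-iyx-bx^2/2}(1+O(\sigma^{-1/4}))$. Elsewhere its modulus is at most $e^{-\Omega(x^2)}$. Hence
$$\sigma\mu_\alpha(k)=(2\pi b)^{-1/2}e^{-y^2/(2b)}+O(\sigma^{-1/4})=\Theta(1).\qquad∎$$

## B Proof of Lemma 15

Let $0\le k\le K+2$ and $l=K+2-k$. The coefficient of $x^k$ is $\frac{K!}{k!\,l!}$ times
$$k(k-1)+(e_1-2\cos\theta)\,kl+(1+e_0)\,l(l-1).$$
We have $k^2+l^2-2kl\cos\theta\ge(k+l)^2\sin^2(\theta/2)=2\xi(k+l)^2$. The terms containing $e_0,e_1$ sum to at least $-\xi(k+l)^2$. So the expression is at least $\xi(k+l)^2-(k+l)$, which is non-negative because $k+l\ge1/\xi$. ∎

## References

[1] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[2] M. Chudnovsky and P. Seymour. The roots of the independence polynomial of a clawfree graph. *J. Combin. Theory Ser. B*, 97, 2007.

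[3] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19, 2019.

[4] I. Diakonikolas, D. M. Kane, and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. In *Proc. COLT*, 2016.

[5] A. M. Ferrenberg and R. H. Swendsen. New Monte Carlo technique for studying phase transitions. *Phys. Rev. Lett.*, 61, 1988.

[6] Y. Grabovsky and N. Hovsepyan. On feasibility of extrapolation of the complex electromagnetic permittivity function using Kramers–Kronig relations. *SIAM J. Math. Anal.*, 53, 2021.

[7] H. Guo, H. Liu, X. Yang, Y. Yin, and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

[8] D. G. Harris and V. Kolmogorov. Parameter estimation for integer-valued Gibbs distributions. arXiv preprint, 2019.

[9] D. G. Harris and V. Kolmogorov. Parameter estimation for Gibbs distributions. *ACM Trans. Algorithms*, 21(1), 2024.

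[10] D. G. Harris, V. Kolmogorov, H. Liu, Y. Yin, and Y. Zhang. Near-optimal parallel approximate counting via sampling. In *Proc. SPAA*, 2026.

[11] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25, 1972.

[12] V. Jain, W. Perkins, A. Sah, and M. Sawhney. Approximate counting and sampling via local central limit theorems. In *Proc. STOC*, 2022.

[13] V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In *Proc. COLT*, 2018.

[14] T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. *Phys. Rev.*, 87, 1952.

[15] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[16] V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra*, 164, 2001.

[17] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 60, 2020.
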